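# Converting Networks of Influence Diagrams to Bayesian Games: The Cost of Affine Conversions that Preserve Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A Network of Influence Diagrams (NID) can be turned into a Bayesian game by listing all strategies, at doubly exponential cost. Gal and Pfeffer left open whether a more compact conversion exists. This paper studies the question for two-agent, one-block NIDs with binary nodes and utilities in $[0,1]$. We consider conversions that keep a designated agent as a single player and make her interim utilities affine in her opponent's strategy. Her best response must reveal her first decision, with probability $2/3$, whenever one choice is better by a margin $\gamma$. Types, beliefs and utilities are otherwise arbitrary.

We give a NID with $O(n)$ nodes for which the least number of actions is $2^{(1-h(\gamma)+o(1))2^n}$, for every fixed $\gamma\in(0,1/2)$. Here $h$ is the binary entropy. As $\gamma\to0$, this exponent matches that of listing her reduced strategies. We then consider NIDs with $s$ nodes in which she acts in $H$ stages and the opponent cannot influence what she observes. For fixed $H$ and fixed $\gamma\le 1/(16H)$, the worst-case number of actions is exponential in $s^H$, up to logarithmic factors in the exponent.

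## 1. Introduction

Graphical languages describe games through variables and the dependencies between them. Multi-agent influence diagrams (Koller & Milch, 2001) do this for a single game, and NIDs (Gal & Pfeffer, 2008) link several diagrams to describe agents' models of one another. The standard language for such uncertainty in economics is the Bayesian game (Harsanyi, 1967), in which each agent learns a type and then chooses one action.

Part of the case for NIDs is their size. Gal and Pfeffer convert a Bayesian game to a NID of linear size. In the other direction they pass through the extensive form and then the normal form, and each step can be exponential. They note in their Section 6 that there might be a more compact route.

There is a good reason to expect one. The normal form gives each agent a single type, so it ignores the feature that makes Bayesian games compact. An agent who sees $n$ bits and then makes a binary choice has $2^{2^n}$ strategies, yet she is described by $2^n$ types and two actions. Types can also supply randomness, which lets a game sample from a large decision tree. Counting strategies therefore gives no lower bound.

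This paper proves lower bounds that hold for any number of types. They apply to conversions that keep one agent, Alice, as a single player whose interim utilities are affine in the strategy of her opponent, Bob. The conversion need not preserve her utilities. It need only predict her first decision from her best response, with probability $2/3$, against each strategy of Bob that makes this decision clear by a margin.

The answer depends on the graph. If Alice observes Bob between her decisions, two stages already force a doubly exponential number of actions. We determine the leading constant in the exponent for our example. If no directed path leads from Bob's decisions to hers, and the margin and the number of stages are fixed, then a singly exponential number of actions suffices. For small margins, each stage multiplies the worst-case exponent by roughly the size of the diagram.

Section 2 defines the conversions that we study. Sections 3 and 4 present the two cases, each through an example. Section 5 compares the results with earlier work, and Section 6 concludes. The theorems are proved in the Appendix.

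## 2. Faithful Conversions

All NIDs in this paper have two agents and one block, to which every Mod node points. Such a NID is a multi-agent influence diagram with perfect recall. Chance and decision nodes are binary, and the *size* of the NID is their number, not counting Mod nodes. Alice's total utility lies in $[0,1]$, and her first decision has no informational parents. In our examples every probability and utility table has constant size.

We represent a strategy of Bob by its realization plan $y$ (Koller, Megiddo, & von Stengel, 1996). In our examples Bob makes all his decisions at one point. Then $y$ is simply the conditional probability distribution (CPD) of his joint choice given what he has observed.

For $b\in\{0,1\}$, let $V_b(y)$ be the highest expected utility that Alice can obtain against $y$ when her first decision is $b$. As in the normal form, she optimizes her remaining decisions jointly.

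**Definition 2.1.** An *affine conversion* of a NID consists of:

1. A finite Bayesian game in which Alice is one of the agents, and a distribution over her types.
2. A translation of each strategy $y$ of Bob into strategies for the other agents of that game. The resulting expected utility $U(t,c,y)$ of action $c$ to Alice's type $t$ must be affine in $y$.
3. A label in $\{0,1\}$ for each pair $(t,c)$.

The second condition says that a mixture of Bob's strategies is treated as a mixture. It holds for the normal form. In our examples it also holds, whatever Alice's utilities are, if Bob's observations become his types and his choices become his actions. Some such condition is needed, since an unrestricted translation could solve Alice's problem and hand her the answer. We assume no common prior and no bound on the utilities of the Bayesian game.

**Definition 2.2.** Let $\gamma>0$. An affine conversion is *$\gamma$-faithful* if, whenever $V_b(y)\ge V_{1-b}(y)+\gamma$, every best response of Alice to the translation of $y$ has label $b$ with probability at least $2/3$ over her type. We write $A_\gamma(\mathbf N)$ for the least number of actions of Alice in a $\gamma$-faithful conversion of $\mathbf N$.

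The reduced normal form is $\gamma$-faithful for every $\gamma>0$.

The definition ranges over all strategies of Bob because NIDs are meant to describe opponents who may be irrational: Alice can model Bob as an automaton that plays any given $y$. This differs from the equilibrium equivalence in Definition 6.1 of Gal and Pfeffer. Our bounds do not cover conversions that preserve only the equilibria of one NID, or that divide Alice among several optimizing agents.

## 3. Observing the Opponent

**Example 3.1.** Alice and Bob manage baseball teams. Alice announces a line-up $j$ through $24n$ binary decisions, the first of which says whether a left-handed batter leads off. Bob sees $j$ and chooses an $n$-bit sign and one of two pitches. Alice sees the sign and guesses the pitch. She receives 1 if she is right and 0 otherwise, and Bob receives the opposite.

Call this NID $\mathbf S_n$. It has $25n+2$ decision nodes and no chance nodes. Alice has $2^{2^n+24n}$ reduced strategies, each consisting of a line-up and a rule for reading signs. Let $h$ denote the binary entropy in bits.

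**Theorem 3.2.** *For every fixed $\gamma\in(0,1/2)$, as $n\to\infty$,*
$$\log_2 A_\gamma(\mathbf S_n)=(1-h(\gamma)+o(1))\,2^n .$$
*The upper bound is attained with a single type.*

Thus types do not improve even the leading constant. For example, if Alice has $R$ reduced strategies and the margin is $0.01$, then for large $n$ she needs more than $R^{0.91}$ actions.

In the proof, Bob's signs give away the pitch against one line-up. Against each other line-up they leak information through at most one frequently used sign. The actions of a type divide Bob's strategies into polyhedral cells. We show that a typical cell tolerates every such leak against a typical line-up, up to a small correction. By convexity it tolerates all mixtures of leaks. It then takes a very large number of facets to exclude the fully revealing signs.

For exact conversions, the example can be changed so that affinity refers only to ordinary mixed strategies. Let $\mathbf S_n'$ be the variant in which Bob observes nothing and also guesses the line-up, and Alice is paid only if both guesses are right. A strategy of Bob is now just a distribution over his $2^{25n+1}$ joint choices.

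**Corollary 3.3.** *An affine conversion of $\mathbf S'_n$ that is $\gamma$-faithful for every $\gamma>0$ gives Alice at least $2^{(1-o(1))2^n}$ actions.*

*Proof.* Given a strategy $y$ in $\mathbf S_n$, let Bob guess the line-up uniformly and follow $y$ for that guess. This map is affine and multiplies both values $V_b$ by $2^{-24n}$. We obtain a conversion of $\mathbf S_n$ that is faithful for every margin. Apply Theorem 3.2 and let $\gamma\to0$. $\square$

## 4. Observing Only Chance

**Definition 4.1.** A NID is *unsignaled* if no directed path leads from a decision of Bob to a decision of Alice. It has *$H$ stages* if Alice's decisions form $H$ consecutive groups, such that she observes nothing before the first group and learns nothing within a group except her own choices.

In an unsignaled NID, the distribution of Alice's observations does not depend on Bob. A type can therefore be a sample of her decision tree, as in the planning algorithm of Kearns, Mansour, and Ng (2002).

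**Theorem 4.2.** *For fixed $H$ and $\gamma>0$, every unsignaled NID $\mathbf N$ with $H$ stages and size $s$ satisfies $\log_2A_\gamma(\mathbf N)=O(s^H)$.*

The next example shows that no affine conversion can lower the power $H$.

**Example 4.3.** Alice prepares a trade. She first picks one of two players to offer. In each of $H$ stages she then fixes $\ell$ binary terms. Between consecutive stages she sees independent news, uniform over $d$ values, where $d$ is the least power of two with $d\ge64H^2\ell$. Finally, Bob sees the entire history and accepts or rejects. Alice receives 1 if he accepts and 0 otherwise. Bob's utility is immaterial.

Call this NID $\mathbf T_{H,\ell}$. The choice of player belongs to the first stage.

**Theorem 4.4.** *Let $H\ge1$ and $\ell\ge2$, and suppose that $\kappa=\lfloor \ell/(512H^2\log_2\ell)\rfloor\ge1$. Then $\mathbf T_{H,\ell}$ is unsignaled, has $H$ stages and size at most $2H\ell$, and for $0<\gamma\le1/(16H)$,*
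$$\log_2A_\gamma(\mathbf T_{H,\ell})\ge \ell\,\kappa^{H-1}/4 .$$

For fixed $H$ and fixed $\gamma\le1/(16H)$, the worst case of $\log_2A_\gamma$ over unsignaled $H$-stage NIDs of size at most $s$ therefore lies between $\Omega(s^H/\log^{H-1}s)$ and $O(s^H)$. When $H$ grows, taking $\kappa=2$ gives unsignaled NIDs of size $O(H^3\log H)$ that need $2^{2^{\Omega(H)}}$ actions at margin $1/(16H)$.

The proof hides one good plan among many decoy plans that begin at later stages. A convex cell can respond to only a small part of the hidden plan, and any such part could have come from the decoys.

## 5. Relationship with Earlier Work

The gap between the extensive form and the normal form is classical, and it motivates the sequence form (Koller et al., 1996). Kovařík, Milec, Šustr, Seitz, and Lisý (2021) compare the costs of extensive-form games and sequential Bayesian games. We know of no earlier lower bound for the conversion of NIDs that allows both arbitrary types and changed utilities.

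The closest geometric results concern Minkowski sums. Alice's achievable payoff vectors in a Bayesian game form such a sum, with one summand for each type. Shephard (1964) showed that indecomposable polytopes can be approximated by sums only in a trivial way, and Bakaev, Brunck, and Yehudayoff (2025) gave a quantitative version for simplices. Results of this kind constrain conversions that preserve payoffs. Our conversions preserve only one bit of behavior, with bounded error. They are random expected utility models in the sense of Gul and Pesendorfer (2006).

Hiding an instance in one of many rows is a standard device in sketching lower bounds (Bar-Yossef, Jayram, Kumar, & Sivakumar, 2004). The value in Example 3.1 is essentially a cascaded norm (Jayram & Woodruff, 2009). However, a bound on the number of linear measurements cannot exceed the dimension of $y$, which is singly exponential.

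Nazarov's inequality bounds the Gaussian surface area of one polytope with $m$ facets by $O(\sqrt{\log m})$ (Nazarov, 2003; Chernozhukov, Chetverikov, & Kato, 2017). A partition into $m$ slabs can have total area of order $m$. Our Lemma 7.4 recovers a logarithmic bound for a whole partition by discarding a few directions in each cell. The upper bound in Theorem 3.2 is a variant of Shannon's (1959) random covering argument.

Trees that alternate maxima and averages underlie the oracle separations for interactive proofs of Aiello, Goldwasser, and Håstad (1990). Their bounds are for Boolean circuits, whereas Theorem 4.4 rests on an inequality for arbitrary convex sets. Its counting step follows the style of the encoding argument of Alweiss, Lovett, Wu, and Zhang (2021). Detecting relevant coordinates by conditional moments is related to the convex influences of De, Nadimpalli, and Servedio (2022).

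## 6. Conclusion

Among affine conversions that preserve Alice's first decision, listing her reduced strategies has the optimal leading exponent on a simple two-stage NID as the margin tends to zero. In unsignaled NIDs with a fixed number of stages and a small fixed margin, sampling is far better. It is optimal in the worst case, up to logarithmic factors in the exponent.

We have not determined whether those logarithmic factors are necessary. It also remains open whether constant-margin bounds hold when Alice's utilities may depend on correlations among Bob's replies to different observations. Definition 2.1 excludes such dependence.

## 7. Appendix A

### 7.1 Two Common Tools

For vectors, $|\cdot|$ is the Euclidean norm.

**Lemma 7.1.** *If an event $\mathcal E$ has probability $e^{-\psi}$, then $E[X\mid\mathcal E]\le\psi+\ln Ee^X$. In particular, if $Ee^{\langle\theta,Z\rangle}\le e^{v|\theta|^2/2}$ for all $\theta$, then $|E[Z\mid\mathcal E]|^2\le2v\psi$.*

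*Proof.* Jensen's inequality gives $e^{E[X\mid\mathcal E]}\le e^\psi Ee^X$. For the second statement, take $X=\langle\theta,Z\rangle$ with $\theta=E[Z\mid\mathcal E]/v$. $\square$

An *$m$-partition* is given by a list of at most $m$ affine functions, and assigns each point to the first function that is maximal there. Each cell is convex and is defined by fewer than $m$ affine inequalities.

**Lemma 7.2.** *Let $y^0,y^1$ be random points in the affine hull of Bob's strategies. Suppose that:*

1. *For each $b$, with probability at least $0.9$, $y^b$ is a strategy and $V_b(y^b)\ge V_{1-b}(y^b)+\gamma$.*
2. *For every $m$-partition with cells labeled $0$ or $1$, $\ \sum_bP(y^b\text{ has label }b)\le1.1$.*

*Then $A_\gamma>m$.*

*Proof.* Consider a faithful conversion with at most $m$ actions. Each type defines a labeled $m$-partition, and choosing the first maximizer is a best response. The sum in the second condition, averaged over types, is at least $2\cdot0.9\cdot\frac23=1.2$. This is a contradiction. $\square$

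### 7.2 Proof of Theorem 3.2

Let $N=2^n$ be the number of signs and $w=N^{24}$ the number of line-ups.

**Upper bound.** Fix $0<\gamma''<\gamma$ and let $r=\lfloor\gamma''N\rfloor$. Draw $\lceil N^42^N/\binom Nr\rceil$ independent uniform guessing rules from $\{0,1\}^N$.

Fix a rule $f$. Except with probability $e^{-N^4/8}$, at least $N^3$ of the drawn rules are at distance exactly $r$ from $f$. They differ from $f$ on independent uniform sets of size $r$. By Hoeffding's inequality, the fraction that differ at a given sign exceeds $\gamma''+N^{-1/2}$ with probability at most $e^{-2N^2}$.

For large $N$, a union bound gives a list such that, for every $f$, some mixture of listed rules differs from $f$ at each sign with probability less than $\gamma$. Restricting Alice to listed rules thus lowers each $V_b$ by less than $\gamma$. The restricted normal form is $\gamma$-faithful and has $2^{(1-h(\gamma'')+o(1))N}$ actions. Let $\gamma''\uparrow\gamma$.

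**Lower bound.** Fix $\gamma'\in(\gamma,1/2)$ and set
$$\theta=1-2\gamma',\qquad \delta=2^{-(1-h(\gamma'))N},\qquad m=\lfloor1/(N\delta)\rfloor,\qquad\sigma=N^{-3}.$$

Let $u$ be the uniform distribution on sign-pitch pairs, and let $\mathbb V=\{x\in\mathbb R^{2N}:\sum_i x_i=0\}$. We write each row of Bob's CPD as $u+x$ with $x\in\mathbb V$, so that $|x|\le1$. Its value to Alice is the convex function
$$\operatorname{val}(x)=\sum_{o}\max_{i\in\{0,1\}}(u+x)(o,i).$$

Call a distribution *balanced* if it gives the two pitches equal mass at every sign. Let $K$ be the set of $x$ such that $u+x$ is a mixture of an arbitrary distribution, with weight at most $\theta$, and a balanced distribution. Requiring weight exactly $\theta$ gives the same set. So $K$ is the convex hull of $k=2N^2$ points $q_1,\dots,q_k$, each of which mixes a point mass with a balanced distribution on one sign. We have $0\in K$ and $\operatorname{val}\le1-\gamma'$ on $K$.

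For $f\in\{0,1\}^N$, let $u+x_f$ be uniform on the pairs $(o,f(o))$. Then $\operatorname{val}(x_f)=1$.

**Lemma 7.3.** *A closed halfspace disjoint from $K$ contains $x_f$ for at most a fraction $\delta$ of all $f$.*

*Proof.* Let $\mathcal F$ be the set of these $f$, assumed nonempty, and let $\bar x$ be the average of their points $x_f$. Put $b_o=|2P_{f\in\mathcal F}(f(o)=1)-1|$, and let $\bar b$ be the average of the $b_o$. Then $u+\bar x$ mixes some distribution, with weight $\bar b$, and a balanced one. Since $\bar x\notin K$, we have $\bar b>\theta$. Subadditivity and concavity of entropy give
$$\log_2|\mathcal F|\le\sum_oh\Big(\frac{1-b_o}2\Big)\le Nh\Big(\frac{1-\bar b}2\Big)\le Nh(\gamma').\qquad\square$$

Let $X\in\mathbb V^w$ have independent rows. Each row is $0$ with probability $1/2$. Otherwise it is $\tau q_i$, with $\tau\in[0,1]$ and $i$ independent and uniform. Let $g$ be an independent standard Gaussian in $\mathbb V^w$, and let $Z=X+\sigma g$, with density $p$.

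Fix an $m$-partition of $\mathbb V^w$ and ignore cells with empty interior, which are null sets. Let $F_a=P(Z\in C_a)$ for each remaining cell $C_a$. Note that $\sum_aF_a\ln(1/F_a)\le\ln m\le N$.

**Lemma 7.4.** *There are subspaces $W_a$ with $\dim W_a\le\ln(2/F_a)$ such that*
$$\sum_a\int_{\partial C_a}|\Pi_a\nu|\,p\ \le\ 24\,\sigma^{-2}\ln m .$$
*Here $\Pi_a$ is the orthogonal projection onto $W_a^\perp$, and $\nu$ is the outer unit normal.*

*Proof.* Let $c_a=E[Z\mid Z\in C_a]$. For a facet inequality $\langle\nu,x\rangle\le r$, call $r-\langle\nu,x\rangle$ the *slack* of $x$. Start with $W_a=\{0\}$. While $c_a$ has slack less than $\sigma|\Pi_a\nu|/8$ at some facet, add that facet's normal to $W_a$. The slack of $c_a$ is nonnegative, so each step raises the dimension.

Suppose there are $t\ge1$ steps. Let $Y_i$ be the slack of $Z$ at the $i$th chosen facet, divided by the value of $\sigma|\Pi_a\nu|$ when that facet was chosen. Given $X$, Gram–Schmidt writes $(Y_1,\dots,Y_t)$ as an affine image of $t$ independent standard normals, with determinant $\pm1$. Its density is therefore at most $(2\pi)^{-t/2}$.

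Given $Z\in C_a$, the $Y_i$ are nonnegative and their sum has mean less than $t/8$. Markov's inequality gives
$$F_a/2\le P\Big(Y_i\ge0\text{ for all }i,\ \sum_iY_i\le t/4\Big)\le(2\pi)^{-t/2}\frac{(t/4)^t}{t!}\le e^{-t}.$$
This proves the dimension bound.

When the process stops, $|\Pi_a\nu|\le8\sigma^{-1}\langle x-c_a,\nu\rangle$ for $x$ on any facet. We apply the divergence theorem, which is valid because $p$ and $\nabla p$ have Gaussian decay. The integrals of $\langle x,\nu\rangle p$ sum to zero over the cells, and $\int_{C_a}\nabla p=-\sigma^{-1}F_aE[g\mid Z\in C_a]$. Since $Eg=0$, we obtain
$$\sum_a\int_{\partial C_a}\langle x-c_a,\nu\rangle\,p=\sigma^{-1}\sum_aF_a\big\langle c_a-EZ,\ E[g\mid Z\in C_a]\big\rangle .$$
Lemma 7.1 applies to $g$ with $v=1$. By Hoeffding's lemma on each row, it applies to $Z-EZ$ with $v=2$. The inner product for cell $a$ is thus at most $3\ln(1/F_a)$, and the result follows. $\square$

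Let $Z_j$ be $Z$ with row $j$ of $X$ replaced by $0$. For $x\in\mathbb V$, let $x^{(j)}\in\mathbb V^w$ have $x$ in row $j$ and zeros elsewhere.

**Lemma 7.5.** *Let $x$ be a random point of the unit ball of $\mathbb V$, independent of $X$ and $g$. Suppose it lies in each closed halfspace disjoint from $K$ with probability at most $\delta$. Then the total variation distance between the cell of $Z_j$ and the cell of $Z_j+x^{(j)}$, averaged over $j$, is $O(1/N)$.*

*Proof.* We first record a fact about small shifts. Let $|v|\le N^{-5}$, and let $\mathcal G_v$ be the event $|\langle g,v\rangle|\le N|v|$. It fails with probability at most $\varepsilon=2e^{-N^2/2}$. Comparing Gaussian densities gives the following, for $t\in[0,1]$ and any $S$ independent of $g$:

$(*)$ The density of $S+\sigma g-tv$, restricted to $\mathcal G_v$, is everywhere at most $e^{2/N}$ times the density of $S+\sigma g$.

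Call $(a,j)$ *good* if $|(I-\Pi_a)z^{(j)}|\le N^{-5}$ for every unit vector $z\in\mathbb V$. The squared Frobenius norm of $I-\Pi_a$ is $\dim W_a$, so at most $N^{10}\dim W_a$ rows are not good for $a$. Also $P(Z_j\in C_a)\le2F_a$. On average over $j$, the probability that $Z_j$ lies in a cell with $(a,j)$ not good is therefore at most $2N^{10}\ln(2m)/w=O(1/N)$.

Now fix a good pair $(a,j)$ and an index $i$, and write $e=\Pi_aq_i^{(j)}=q_i^{(j)}-v$. Let $p_t$ be the density of $Z_j+te$ restricted to $\mathcal G_v$. By $(*)$ and the definition of $X$,
$$\int_0^1p_t\,dt\le 2k\,e^{2/N}p .$$
Suppose that $Z_j$ is in the interior of $C_a$ and $Z_j+e$ is not. Then $Z_j=z-te$ for some $z\in\partial C_a$ and $t\in[0,1]$. On each facet, the map $(z,t)\mapsto z-te$ has Jacobian $|\langle\nu,e\rangle|$. So this event has probability at most
$$\varepsilon+2k\,e^{2/N}\int_{\partial C_a}|\langle\Pi_a\nu,q_i^{(j)}\rangle|\,p .$$
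By Cauchy–Schwarz, the average of $|\langle\Pi_a\nu,q_i^{(j)}\rangle|$ over $j$ is at most $|\Pi_a\nu|/\sqrt w$. We sum over $a$ and $i$, average over $j$, and apply Lemma 7.4. The total is at most
$$mk\varepsilon+48\,k^2e^{2/N}\sigma^{-2}w^{-1/2}\ln m=O(N^{4+6-12+1})=O(1/N).$$

Call $Z_j$ *safe in $C_a$* if $(a,j)$ is good and the interior of $C_a$ contains $Z_j$ and all the points $Z_j+\Pi_aq_i^{(j)}$. We have shown that, on average over $j$, $Z_j$ is safe in its cell with probability $1-O(1/N)$.

For a safe $Z_j$, the set of $z\in\mathbb V$ for which $Z_j+\Pi_az^{(j)}$ is outside the interior of $C_a$ is a union of fewer than $m$ closed halfspaces. Each misses all the $q_i$, and hence misses $K$. So $x$ falls in this set with probability at most $m\delta\le1/N$. Applying $(*)$ for each value of $x$, we get for every good pair
$$(1-1/N)\,P(Z_j\text{ is safe in }C_a)\le P(Z_j+\Pi_ax^{(j)}\in C_a)\le e^{2/N}P(Z_j+x^{(j)}\in C_a)+\varepsilon .$$
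It follows that $\sum_a\big(P(Z_j\in C_a)-P(Z_j+x^{(j)}\in C_a)\big)_+$ is at most the probability that $Z_j$ is not safe, plus $O(1/N)$. This sum is the total variation distance. $\square$

We apply Lemma 7.5 twice. First take $x=x_f$ for a uniform $f$, which Lemma 7.3 allows. Then take $x$ distributed as a row of $X$, which always lies in $K$. In the second case $Z_j+x^{(j)}$ is distributed as $Z$. Thus, on average over $j$, the cell of $Z_j+x_f^{(j)}$ is within $O(1/N)$ of the cell of $Z$ in total variation.

Let $y^b$ be obtained by adding $u$ to each row of $(1-1/N)(Z_j+x_f^{(j)})$, where $j$ is uniform among line-ups with first bit $b$. This is an affine change of coordinates, so the second condition of Lemma 7.2 holds for large $N$.

With probability $1-o(1)$, all $2Nw$ coordinates of $g$ are at most $N/2$ in absolute value. Then $y^b$ is nonnegative, and each row is within $\ell_1$ distance $3/N$ of the row without noise or scaling. Hence $V_b(y^b)\ge1-3/N$ and $V_{1-b}(y^b)\le1-\gamma'+3/N$. So the first condition also holds for large $N$, and $A_\gamma(\mathbf S_n)>m$. Letting $\gamma'\downarrow\gamma$ completes the proof. $\square$

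### 7.3 Proof of Theorem 4.2

Consider the tree of Alice's information at the start of each stage. The NID is unsignaled, so the distribution of her next observation, given a node and a joint choice there, does not depend on $y$. For the same reason, her conditional expected utility after a last-stage choice is affine in $y$.

Starting at the root, draw $M\ge2$ independent next observations for each joint choice at each sampled node before the last stage. Alice's type is this sampled tree. An action is a plan in it, specified by sample indices. It is labeled by its first decision. Its utility is the average conditional expected utility at the $M^{H-1}$ last-stage choices that it reaches. Bob's actions are his pure strategies, and $y$ is translated to an equivalent mixture of them. Alice has at most $2^{2sM^{H-1}}$ actions.

Fix $y$. There are at most $H2^sM^H$ pairs of a sampled node and a choice. For each pair before the last stage, the average true value of the sampled children is within $\gamma/(3H)$ of its expectation, except with probability $2\exp(-2M\gamma^2/(9H^2))$. For a suitable $M=O(s)$, all these estimates hold together with probability at least $2/3$. By backward induction, the best action with label $b$ then has utility within $\gamma/3$ of $V_b(y)$. So the conversion is $\gamma$-faithful. $\square$

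### 7.4 Proof of Theorem 4.4

It suffices to treat $\gamma=1/(16H)$. In this section, set
$$w=2^\ell,\qquad\beta=64H,\qquad L=d^{H-1},\qquad Q=d^H,\qquad T=\kappa^{H-1}.$$
Since $\kappa\ge1$, we have $\ell\ge512H^2$ and $\beta H\ell\le d\le\ell^2$. The size is $2+H\ell+(H-1)\log_2d\le2H\ell$. We also have $Q\ge2^{15}$, $Q\ge\beta$, and
$$w\ge w^{1/\kappa}\ge Q^{4\beta}.\tag{1}$$

Let $\Omega$ be the set of complete histories, or *leaves*. Bob's strategies form the cube $[0,1]^\Omega$, and $|\Omega|=2w^HL\le w^{H+1}$.

A *decision point* of depth $t$ is a history that ends just before the terms of stage $t$ are chosen. There are two points of depth 1, one for each first decision $b$. A *plan* at a point specifies terms there and at every later point that it can reach. We identify a plan with the indicator vector of the leaves it can reach, of which there are at most $L$. Let $\pi(\Delta)$ be the probability of $\Delta$ under the uniform distribution on plans at its starting point.

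**The decoys.** Let the multiset $\Gamma$ contain an independent Poisson number of copies, with mean $\pi(\Delta)$, of each plan $\Delta$ that starts at depth at least 2. Give each copy an independent weight $\zeta$ with density
$$\rho(\zeta)\propto(\zeta+3/\beta)^2(1-\zeta)^{\beta-1}\quad\text{on }[-3/\beta,1].$$
This is a log-concave, rescaled $\mathrm{Beta}(3,\beta)$ density. Put $R(\zeta)=2(1-\zeta)/(\zeta+3/\beta)\ge0$. Beta integrals give
$$E\zeta=0,\qquad ER=\beta,\qquad ER^2=2\beta(\beta+1).$$
A $\mathrm{Beta}(3,\beta)$ variable is the third smallest of $\beta+2$ uniforms. Hence $P(\zeta\ge1-x)\ge(x/2)^\beta$ for $x\in[0,1]$.

With $g$ an independent standard Gaussian in $\mathbb R^\Omega$, define
$$X=g/d+\sum_{\Delta\in\Gamma}\zeta_\Delta\Delta .$$

**Lemma 7.6.** *Let $\Delta^*$ be an independent uniform plan at a given point of depth 1. For every convex set $C\subseteq\mathbb R^\Omega$,*
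$$P(X+\Delta^*\in C)\le(1+3/Q)\,P(X\in C)+2w^{-T/2}.$$

*Proof.* We may assume that $C$ has nonempty interior. Let
$$\Phi_\Gamma(z)=P(X+z\in C\mid\Gamma)=e^{-\psi_\Gamma(z)}.$$
The function $\psi_\Gamma$ is smooth. It is convex because marginals of log-concave functions are log-concave (Prékopa, 1973). Its gradient is $-d\,E[g\mid X+z\in C,\Gamma]$, so Lemma 7.1 gives $|\nabla\psi_\Gamma|\le d\sqrt{2\psi_\Gamma}$. Thus $\sqrt{\psi_\Gamma(z)}$ is within $Q$ of $\sqrt{\psi_\Gamma(0)}$ whenever $|z|\le\sqrt L$.

Call $\Gamma$ *live* if $\psi_\Gamma(0)\le4Q^2$. If $\Gamma$ is not live, then $\Phi_\Gamma(\Delta^*)\le e^{-Q^2}\le w^{-T/2}$. If it is live, then for $|z|\le\sqrt L$ and every plan $\Delta$,
$$\psi_\Gamma(z)\le9Q^2,\qquad|\nabla\psi_\Gamma(z)|\le5Qd,\qquad|\langle\nabla\psi_\Gamma(z),\Delta\rangle|\le5Q^2.\tag{2}$$

Call a set $B$ of plans *sparse* if:

- its members start at depth at least 2 and have disjoint sets of leaves;
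- they are subplans of a common plan at the given point of depth 1; and
- fewer than $\kappa$ of their starting points share any one parent.

Write $u_B=\sum_{\Delta\in B}\Delta$. A sparse $B$ has at most $L$ members. Any combination of them with coefficients in $[-1,1]$ has norm at most $\sqrt L$.

Call a sparse $B$ *essential for $\Gamma$* if $\Gamma$ is live and $\psi_\Gamma(u_B)\le\psi_\Gamma(u_{B'})-Q^{-2}$ for every proper subset $B'$ of $B$. We prove two claims.

*Claim 1. Let $\Gamma$ be live. Except with probability $w^{-T/2}$, there is an essential set $B$ of subplans of $\Delta^*$ with $\Phi_\Gamma(\Delta^*)\le e^{2/Q}\Phi_\Gamma(u_B)$.*

Index the decision points reached by $\Delta^*$ by their news sequences. These *positions* form a fixed $d$-ary tree. Each of its $L$ bottom positions carries one leaf of $\Delta^*$.

We mark positions, starting with none. At any time, let $B$ consist of the subplans at the maximal marked positions, and let
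$$J=\{\omega\in\Omega:\partial_\omega\psi_\Gamma(u_B)<-Q^{-2}\}.$$
By (2), $|J|\le25Q^6d^2$. While some unmarked bottom position has its leaf in $J$, pick the first such position and mark it. After each pick, repeatedly mark any position that has at least $\kappa$ marked children, together with all its descendants.

By induction on height, a position of height $i$ that is marked before its parent has at least $\kappa^i$ picks in its subtree. In particular, marking the root takes at least $T$ picks.

Fix a possible sequence of $T$ picks. It determines the marked positions at each step. Condition on the choices of $\Delta^*$ before the last stage, and on its choices at the bottom positions already marked. This fixes $J$ and the outcomes of the earlier picks, while the leaf at the next pick is still uniform over $w$ possibilities. By a union bound and (1), the probability of making $T$ picks is at most
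$$(25LQ^6d^2/w)^T\le(25Q^8/w)^T\le w^{-T/2}.$$

If the process stops earlier, then $B$ is sparse and no leaf of $\Delta^*-u_B$ lies in $J$. Convexity gives $\psi_\Gamma(\Delta^*)\ge\psi_\Gamma(u_B)-1/Q$. Finally, replace $B$ by a subset that minimizes $\psi_\Gamma(u_B)+|B|Q^{-2}$. This subset is essential, and the replacement raises $\psi_\Gamma(u_B)$ by at most $1/Q$. Claim 1 follows.

*Claim 2. Any $\Gamma$ has at most $(54\beta^2Q^{14})^i$ subsets $B$ of size $i$ that are essential for $\Gamma-B$, counting copies as distinct.*

For $B'\subseteq\Gamma$, condition on the event
$$u_{B'}+g/d+\sum_{\Delta\in\Gamma-B'}\zeta_\Delta\Delta\in C .$$
Let $\alpha=Q^{-6}$. Call $\Delta\in\Gamma-B'$ *visible* if the conditional mean of $\zeta_\Delta$ exceeds $\alpha$ in absolute value, or if the conditional mean of $R(\zeta_\Delta)$ is below $\beta-\alpha$. The visible set depends only on $\Gamma$ and $B'$.

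Suppose that $B'$ is a proper subset of some $B$ that is essential for $\Gamma-B$. By (2) for $\Gamma-B$, the event has probability $e^{-\psi}$ with $\psi\le9Q^2$. We have $Ee^{t\zeta}\le e^{t^2/2}$ for all $t$. Since $R\ge0$, we also have $Ee^{t(\beta-R)}\le e^{t^2\beta(\beta+1)}$ for $t\ge0$. Apply Lemma 7.1 to the sum over each kind of visible decoy, taking $t=\pm\alpha$ for the first kind and $t=\alpha/(2\beta(\beta+1))$ for the second. The number of visible decoys is then at most
$$(2+4\beta(\beta+1))\,\psi/\alpha^2\le54\beta^2Q^{14}.$$

We next show that some member of $B-B'=\{\Delta_1,\dots,\Delta_r\}$ is visible. Suppose not, and let
$$\varphi(z)=\psi_{\Gamma-B}\Big(u_{B'}+\sum_iz_i\Delta_i\Big).$$
The conditional law $\mu$ of these $r$ weights has density proportional to $e^{-\varphi(z)}\prod_i\rho(z_i)$. The function $(1-z)\rho(z)$ vanishes at both endpoints and has derivative $(R(z)-\beta)\rho(z)$. Integration by parts gives
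$$E_\mu[(1-z_i)\,\partial_i\varphi(z)]=E_\mu[R(z_i)]-\beta\ge-\alpha .$$
We use convexity first at $z$ and then at $0$, together with (2):
$$\varphi(1,\dots,1)\ge E_\mu\varphi-r\alpha\ge\varphi(0)-5Q^2r\alpha-r\alpha>\varphi(0)-Q^{-2}.$$
This contradicts the assumption that $B$ is essential.

So $B$ can be built from the empty set by repeatedly adding a visible decoy. Each step has at most $54\beta^2Q^{14}$ options, which proves Claim 2.

We now combine the claims. The starting points of a sparse $B$ have at least $|B|/\kappa$ distinct parents, and $B$ determines the terms chosen at each of them. So all members of $B$ are subplans of $\Delta^*$ with probability at most $w^{-|B|/\kappa}\prod_{\Delta\in B}\pi(\Delta)$.

A Poisson variable $M$ with mean $\lambda$ satisfies $\lambda Ef(M)=E[Mf(M-1)]$. Using Claim 1, and applying this identity to each member of $B$, we obtain
$$P(X+\Delta^*\in C)\le2w^{-T/2}+e^{2/Q}\,E\sum_{\substack{B\subseteq\Gamma\\ B\text{ essential for }\Gamma-B}}w^{-|B|/\kappa}\,\Phi_{\Gamma-B}(u_B).$$

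For each $B$ in the sum, all weights in $B$ are at least $1-Q^{-2}$ with probability at least $(2Q^2)^{-\beta|B|}$. Together with (2), this gives
$$\Phi_{\Gamma-B}(u_B)\le\big(e^5(2Q^2)^\beta\big)^{|B|}\,\Phi_\Gamma(0).$$
By (1),
$$54\beta^2Q^{14}\cdot e^5(2Q^2)^\beta\cdot w^{-1/\kappa}\le Q^{3\beta+17-4\beta}\le Q^{-2}.$$
By Claim 2, the sum is therefore at most $\Phi_\Gamma(0)\sum_{i\ge0}Q^{-2i}$. Finally, $E\Phi_\Gamma(0)=P(X\in C)$ and $e^{2/Q}/(1-Q^{-2})\le1+3/Q$. $\square$

**Completing the proof.** Let $y^b=(X+\Delta^*+\mathbf 1)/(8H)$, where $\Delta^*$ is a uniform plan following first decision $b$. Let $m=\lfloor w^{T/4}\rfloor$. Apply Lemma 7.6 to each cell of a labeled $m$-partition, taking $b$ to be the label of the cell. This gives
$$\sum_bP(y^b\text{ has label }b)\le1+3/Q+2mw^{-T/2}\le1.1 .$$

It remains to check the first condition of Lemma 7.2. For a decision point $v$, let $M_v$ be the sum of the positive parts of the weights of decoys starting at $v$. Each of the following fails with probability at most $1/w$.

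1. *Every coordinate of $g/d$ is at most $1/\beta$ in absolute value.* One coordinate fails with probability at most $2e^{-H^2\ell^2/2}$, and there are at most $w^{H+1}$ coordinates.

2. *Every leaf belongs to at most $2H+3\le5H$ decoys.* The number of decoys at a leaf is Poisson with mean at most $2/w\le w^{-1/2}$. It reaches $2H+4$ with probability at most $w^{-H-2}$.

3. *For each point before the last stage and each choice of terms there, the average of $M_v$ over the $d$ children is at most $12/\beta$.* The number of decoys starting at a child is Poisson with mean 1. Also $E\zeta_+=E\zeta_-\le3/\beta$, so $Ee^{M_v}\le e^{6/\beta}$. One average thus fails with probability at most $e^{-6d/\beta}\le e^{-6H\ell}$, and there are at most $w^{H+1}$ averages.

Suppose that all three hold. By the first two, $-1/4\le X\le5H+1$ at every leaf, so $y^b\in[0,1]^\Omega$. If Alice follows $\Delta^*$, then $X+\Delta^*\ge3/4$ at every leaf that she reaches.

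After the other first decision, $\Delta^*$ vanishes. At any leaf, $X$ is at most $1/\beta$ plus the sum of $M_v$ along the path. By the third property, its expectation under any strategy of Alice is at most $(1+12(H-1))/\beta\le1/4$.

Hence $V_b(y^b)-V_{1-b}(y^b)\ge1/(16H)$. Lemma 7.2 gives $A_\gamma(\mathbf T_{H,\ell})\ge m+1>w^{T/4}$. $\square$

## References

Aiello, W., Goldwasser, S., & Håstad, J. (1990). On the power of interaction. *Combinatorica, 10*.

Alweiss, R., Lovett, S., Wu, K., & Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics, 194*.

Bakaev, E., Brunck, F., & Yehudayoff, A. (2025). Approximation depth of convex polytopes. arXiv:2507.07779.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences, 68*.

Chernozhukov, V., Chetverikov, D., & Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

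De, A., Nadimpalli, S., & Servedio, R. (2022). Convex influences. In *ITCS*.

Gal, Y., & Pfeffer, A. (2008). Networks of influence diagrams: A formalism for representing agents' beliefs and decision-making processes. *Journal of Artificial Intelligence Research, 33*. arXiv:1401.3426.

Gul, F., & Pesendorfer, W. (2006). Random expected utility. *Econometrica, 74*.

Harsanyi, J. C. (1967). Games with incomplete information played by "Bayesian" players. *Management Science, 14*.

Jayram, T. S., & Woodruff, D. (2009). The data stream space complexity of cascaded norms. In *FOCS*.

Kearns, M., Mansour, Y., & Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning, 49*.

Koller, D., Megiddo, N., & von Stengel, B. (1996). Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior, 14*.

Koller, D., & Milch, B. (2001). Multi-agent influence diagrams for representing and solving games. In *IJCAI*.

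Kovařík, V., Milec, D., Šustr, M., Seitz, D., & Lisý, V. (2021). Revisiting game representations: The hidden costs of efficiency in sequential decision-making algorithms. arXiv:2112.10890.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum, 34*.

Shannon, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*.

Shephard, G. C. (1964). Approximation problems for convex polyhedra. *Mathematika, 11*.
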